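# Reinitialization and the speed of reduced-Hessian quasi-Newton methods on quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced-Hessian BFGS method may reset, at each iteration, its estimate of the curvature along directions it has not yet explored. On a strictly convex quadratic with exact line searches, every choice of these estimates gives the conjugate-gradient iterates. We show that with Wolfe line searches the choice affects the order of the iteration count. All results concern quadratics in exact arithmetic, with the eigenvalues and the estimates lying in an interval $[\lambda,L]$, and $\kappa=L/\lambda$. The estimate $y^Ty/y^Ts$ gives the optimal order $\sqrt\kappa$, up to logarithmic factors, for every Wolfe line search and every dimension, with or without lingering. Siegel's estimate, used without lingering, can need order $\kappa^{9/16}/\sqrt{\log\kappa}$ iterations to reduce the error by the factor $\kappa$. For arbitrary estimates and a fixed small tolerance, the worst case has order exactly $\kappa$ without lingering, and at least $\kappa^{3/4}$ with a lingering threshold above $3/4$. The lower bounds hold for steps arbitrarily close to the exact ones. They rest on an identity between BFGS with a constant relative step and conjugate gradients on a conformally transformed spectrum.

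**Key words.** quasi-Newton methods, BFGS method, reduced Hessian, reinitialization, lingering, conjugate gradients, worst-case complexity

**AMS subject classifications.** 65K05, 90C53, 65F10

## 1. Introduction

The BFGS method learns about curvature only on the subspace that it has explored. Elsewhere its approximate Hessian is governed by a single number $\sigma$. The reduced-Hessian methods of Gill and Leonard [5] exploit this in two ways. They may *linger* on the explored manifold instead of enlarging it, and they *reinitialize* $\sigma$ at every iteration. Two of the four rules tested in [5] adapt to the run. In terms of the steps $s_k$ and gradient differences $y_k$, they are

$$
\text{R2:}\quad \sigma_{k+1}=\min_{i\le k}\frac{y_i^Ts_i}{s_i^Ts_i},
\qquad\qquad
\text{R3:}\quad \sigma_{k+1}=\frac{y_k^Ty_k}{y_k^Ts_k}.
$$

Rule R2 comes from Siegel's conjugate-direction scaling [13], and is the only one with a convergence theorem for inexact line searches in [5]. Rule R3 comes from limited-memory BFGS [8], and performed best in the experiments.

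On a quadratic with exact line searches, all rules produce the conjugate-gradient iterates [5, Theorem 4.1 and Corollary 4.2]. In this sense reinitialization is free. We ask whether it is still free, at least in the order of the iteration count, when the steps satisfy only the Wolfe conditions.

Earlier work shows that scaling and inexact line searches can interact badly. Siegel [13] found a column scaling that loses superlinear convergence on a quadratic, and Nocedal and Yuan [10] showed that self-scaling can prevent the unit step from giving superlinear convergence. These results are asymptotic. Explicit global bounds for BFGS under the Wolfe conditions are given by Rodomanov [11] and by Jin, Jiang, and Mokhtari [7]. The dimension-free bound in [7] is $O(\kappa\log(1/\epsilon))$, for the initial matrix $LI$ and general strongly convex functions. Tyurin et al. [15] report an $O(\epsilon^{-1/2})$ bound for a BFGS method on a structured convex class. Ansari-Önnestam and Forsgren [1] recover finite termination without exact line searches by changing the update. We know of no complexity bound that distinguishes one reinitialization rule from another.

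Table 1.1 summarizes our results. Without lingering, R3 is provably faster in the worst case than R2 by a power of $\kappa$. Moreover, lowering $\sigma$ just once can remove the whole advantage of the method over steepest descent.

**Table 1.1.** Exponent of $\kappa$ in the worst-case number of iterations needed to reduce the error of a quadratic by the factor $\kappa$. Logarithms are suppressed, and $\tau$ is the lingering threshold.

| Rule | Without lingering | With lingering |
|---|---|---|
| R3 | $1/2$ | $1/2$ |
| R2 | between $9/16$ and $1$ | between $1/2$ and $1$ |
| arbitrary values in $[\lambda,L]$ | $1$ | between $3/4$ and $1$, if $\tau>3/4$ |

No rule can have an exponent below $1/2$, because the iterates stay in the Krylov manifolds on which conjugate gradients is optimal.

The upper bounds use trace and determinant potentials in the tradition of Byrd and Nocedal [2] and Rodomanov and Nesterov [12], applied here to a shifted pencil. The lower bounds extend the classical connection between conjugate gradients, continued fractions and orthogonal polynomials [6] to inexact steps.

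Section 2 states the algorithm and the identities used throughout. The upper bounds are proved in section 3. Section 4 solves the BFGS recursion for a constant relative step, and section 5 derives the lower bounds from that solution.

We write $e_i$ for the $i$th unit vector, $\preceq$ for the semidefinite order, and $\log_+t=\max\{\log t,0\}$. The letters $c$ and $C$ denote positive constants that depend only on the line search parameters and on $\tau$. The relation $a\lesssim b$ means $a\le Cb$.

## 2. Background

Let $f(x)=f(x^*)+\frac12(x-x^*)^TA(x-x^*)$, where the eigenvalues of $A$ lie in $[\lambda,L]$, $\lambda>0$, and $\kappa=L/\lambda\ge2$. Put

$$u_k=x_k-x^*,\qquad g_k=Au_k,\qquad F_k=u_k^TAu_k .$$

For $0<\epsilon\le\frac12$, let $K(\epsilon)$ be the first $k$ with $F_k\le\epsilon F_0$. Since $y_k=As_k$, the BFGS update of an approximate Hessian $H$ depends only on the search direction $p$:

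$$
\mathrm{BFGS}(H,p)=H^\circ+\frac{App^TA}{p^TAp},\qquad H^\circ=H-\frac{Hpp^TH}{p^THp}.
\tag{2.1}
$$

The update is monotone in $H$, because $v^TH^\circ v=\min_t(v+tp)^TH(v+tp)$.

### 2.1. The algorithm

We write the method in the full space. Let $\Pi_k$ be the orthogonal projector onto $\mathcal U_k^\perp$, and let $l_k=\dim\mathcal U_k$.

**Algorithm 2.1.** Choose $x_0$, $\sigma_0>0$ and $\tau\in(0,1]$. Set $H_0=\sigma_0I$ and $\mathcal U_0=\{0\}$. While $g_k\ne0$:

1. Let $p^r$ and $p^l$ minimize $g_k^Tp+\frac12p^TH_kp$ over $\mathbb R^n$ and $\mathcal U_k$, respectively. Put $\gamma^r=-g_k^Tp^r$ and $\gamma^l=-g_k^Tp^l$.
2. If $\gamma^l>\tau\gamma^r$, set $p_k=p^l$ (a *lingering step*). Otherwise set $p_k=p^r$ (an *RH step*).
3. Set $x_{k+1}=x_k+\alpha_kp_k$ and $\mathcal U_{k+1}=\mathcal U_k+\operatorname{span}\{p_k\}$.
4. Choose $\sigma_{k+1}>0$ and set $H_{k+1}=\mathrm{BFGS}(H_k,p_k)+(\sigma_{k+1}-\sigma_k)\Pi_{k+1}$.

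For $\tau<1$ this is Algorithm RHRL of [5], where $\gamma^l$ and $\gamma^r$ appear as $\|d_U\|^2$ and $\|d\|^2$. Siegel's value is $\tau=10/11$. For $\tau=1$ there is no lingering, and we obtain Algorithm RHR of [5, section 6.2].

Define

$$
\gamma_k=-g_k^Tp_k=p_k^TH_kp_k,\qquad \alpha_k^*=\frac{\gamma_k}{p_k^TAp_k},\qquad
\delta_k=\alpha_k^*\gamma_k,\qquad \theta_k=\frac{\alpha_k}{\alpha_k^*}.
$$

Thus $\alpha_k^*$ is the exact step and $\theta_k$ is the *relative step*. The Wolfe conditions with parameters $0<\mu<\frac12$ and $\mu\le\eta<1$ are equivalent to $1-\eta\le\theta_k\le2(1-\mu)$. With $\omega=\min\{1-\eta^2,\,4\mu(1-\mu)\}$, they give

$$F_k-F_{k+1}=\theta_k(2-\theta_k)\delta_k\ge\omega\delta_k. \tag{2.2}$$

The first update erases $\sigma_0$, so its value is immaterial and we may take it in $[\lambda,L]$. Rules R2 and R3 always give values in $[\lambda,L]$.

### 2.2. The structure of the iterates

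The iteration never leaves the Krylov subspace of $A$ and $g_0$. We restrict to that subspace and use its Lanczos basis. Hence we may assume that $A$ is tridiagonal with nonzero off-diagonal entries, and that $g_0$ is a multiple of $e_1$. Put $\bar H_k=H_k-\sigma_k\Pi_k$.

**Lemma 2.1.** *Let $l=l_k$.*

*(a) $\mathcal U_k=\operatorname{span}\{e_1,\dots,e_l\}$. The matrix $\bar H_k$ is positive semidefinite of rank $l$ and is positive definite on $\mathcal U_k$. Both $\bar H_k$ and $g_k$ vanish beyond index $l+1$.*

*(b) There is a scalar $h_k$, equal to zero if $l=n$, such that*

$$H_kp^l=-g_k+h_ke_{l+1},\qquad e_{l+1}^Tp^r=-h_k/\sigma_k,\qquad \gamma^r=\gamma^l+h_k^2/\sigma_k.$$

*If step $k-1$ is an RH step and $l<n$, then*

$$h_k=\alpha^*_{k-1}e_{l+1}^TAp_{k-1},\qquad 0<h_k^2\le\frac{y_{k-1}^Ty_{k-1}}{y_{k-1}^Ts_{k-1}}\,\delta_{k-1}. \tag{2.3}$$

*(c) If all $\sigma_j\in[\lambda,L]$, then $\kappa^{-1}A\preceq\bar H_k+\lambda\Pi_k\preceq H_k\preceq\bar H_k+L\Pi_k\preceq\kappa A$.*

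*Proof.* We use induction on $k$. Assume (a). If $l<n$, then $\bar H_k$ has a null vector $w\in e_{l+1}+\mathcal U_k$, and $H_kw=\sigma_ke_{l+1}$. Put $h_k=g_k^Tw$. The vector $H_kp^l+g_k$ is a multiple of $e_{l+1}$, and multiplying by $w^T$ identifies the multiple as $h_k$. Hence $p^r=p^l-(h_k/\sigma_k)w$, which gives the three identities in (b).

At an RH step with $l<n$ we have $h_k\ne0$. This follows from the test in step 2 if $\tau<1$, and from (2.3) or $h_0=\pm\|g_0\|$ if $\tau=1$. So such a step adds $e_{l+1}$ to $\mathcal U_k$.

Put $H'=H_k-\sigma_k\Pi_{k+1}$. Since $\Pi_{k+1}p_k=0$, we have $\bar H_{k+1}=\mathrm{BFGS}(H',p_k)$. The matrix $H'$ is positive semidefinite of rank $l_{k+1}$ and is definite on $\mathcal U_{k+1}$. The update preserves these properties, and (a) follows.

After an RH step, $(H')^\circ$ vanishes beyond index $l+1$. The new null vector is therefore $e_{l+2}-p_k(e_{l+2}^TAp_k)/p_k^TAp_k$. It is orthogonal to $y_k$, so $h_{k+1}$ is its inner product with $g_k$. This gives (2.3).

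Finally, $\bar H_{k+1}+L\Pi_{k+1}=\mathrm{BFGS}(H'+L\Pi_{k+1},p_k)$ and $H'+L\Pi_{k+1}\preceq\bar H_k+L\Pi_k$. The upper bound in (c) follows from monotonicity and $\mathrm{BFGS}(\kappa A,p)\preceq\kappa A$. The lower bound is proved in the same way. ∎

**Corollary 2.2.** *If every step is an RH step, the iterates are those of the ordinary BFGS method with initial matrix $\operatorname{diag}(\sigma_0,\dots,\sigma_{n-1})$.*

*Proof.* The matrices $\bar H_k+\operatorname{diag}(0,\dots,0,\sigma_k,\dots,\sigma_{n-1})$ give the same directions as $H_k$, and they obey (2.1). ∎

### 2.3. One BFGS step

The next lemma applies to any step of Algorithm 2.1 after restriction to $\mathcal U_{k+1}$. It also applies to any step of the ordinary BFGS method, restricted to any subspace containing the direction.

**Lemma 2.3.** *Let $H$ and $A$ be positive definite, $Hp=-g\ne0$, $g_+=g+\theta\alpha^*Ap$ and $H_+=\mathrm{BFGS}(H,p)$. For $\zeta>0$ put*

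$$M=H+\zeta A,\qquad r=M^{-1}g,\qquad E=g^Tr,\qquad \chi=E/\gamma\in(0,1).$$

*Then $\delta/\zeta\le E/(1-\chi)$, and*

$$r_+=\frac{r}{1-\chi}+\alpha^*\Big(\frac1\zeta-\frac{1-\theta}{1+\zeta}\Big)p,\qquad
E_+=\frac{E}{1-\chi}-\delta\Big(\frac1\zeta-\frac{(1-\theta)^2}{1+\zeta}\Big), \tag{2.4}$$

$$\det M_+=(1-\chi)(1+1/\zeta)\det M,\qquad \det H_+=\det H/\alpha^*, \tag{2.5}$$

$$\operatorname{tr}(\zeta AM_+^{-1})\le\operatorname{tr}(\zeta AM^{-1})+\chi-\frac1{1+\zeta}. \tag{2.6}$$

*Moreover, let $\beta_i$ be the eigenvalues of $A^{-1}H$. The step does not increase $\sum\log_+\beta_i$, and it decreases $\sum\log_+(1/\beta_i)$ by at least $\log_+(1/\alpha^*)$.*

*Proof.* Let $M^\circ=H^\circ+\zeta A=M-gg^T/\gamma$. Then $M^\circ p=\zeta Ap$, and the Sherman–Morrison formula gives

$$(M^\circ)^{-1}=M^{-1}+\frac{rr^T}{\gamma-E},\qquad M_+^{-1}=(M^\circ)^{-1}-\frac{pp^T}{\zeta(1+\zeta)\,p^TAp}.$$

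The vector $g^\perp=g+\alpha^*Ap$ is orthogonal to $p$, and $g_+=g^\perp-(1-\theta)\alpha^*Ap$. Substitution gives (2.4), together with $E/(1-\chi)-\delta/\zeta=(g^\perp)^T(M^\circ)^{-1}g^\perp\ge0$. The rank-one determinant formula gives (2.5).

In passing from $M$ to $M^\circ$, the trace in (2.6) increases by $(E-r^THr)/(\gamma-E)$. This is at most $\chi$, since $E^2\le\gamma\,r^THr$. In passing to $M_+$, it decreases by $1/(1+\zeta)$.

For the last statement, use coordinates with $A=I$ and $\|p\|=1$. Then $H_+^{-1}$ is the direct sum of $1$ and the compression of $H^{-1}$ to $p^\perp$ (cf. [4]). Interlacing proves the first claim. Let $Z\succeq H^{-1}$ be obtained by raising the eigenvalues of $H^{-1}$ below one to one. Its compression has all eigenvalues at least one, and has determinant $(p^TZ^{-1}p)\det Z\le\min\{1,\alpha^*\}\det Z$. This proves the second claim. ∎

## 3. Upper bounds

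Throughout this section the steps satisfy the Wolfe conditions and all $\sigma_k$ lie in $[\lambda,L]$. We divide the iterations $k<K(\epsilon)$ into at most $\lceil\log_2(1/\epsilon)\rceil$ *stages*. In each stage $\Phi/2<F_k\le\Phi$ for some $\Phi$.

**Lemma 3.1.** *With sums taken over one stage,*

$$\sum\delta_k\le\frac\Phi\omega,\qquad \sum\frac{(p_k^TH_ku_k)^2}{\gamma_k}\le\frac{2\kappa\Phi}{\omega},\qquad \sum_{\text{RH steps}}\frac1{\gamma_k}\le\frac{8\kappa}{\omega\Phi}.$$

*Proof.* The first bound follows from (2.2). By (2.1),

$$u_{k+1}^T\,\mathrm{BFGS}(H_k,p_k)\,u_{k+1}=u_k^TH_ku_k-\frac{(p_k^TH_ku_k)^2}{\gamma_k}+(1-\theta_k)^2\delta_k .$$

Put $D_k=u_k^T(\bar H_k+L\Pi_k)u_k$, so that $0\le D_k\le\kappa F_k$. Since $\|\Pi_{k+1}u_{k+1}\|\le\|\Pi_ku_k\|$ and $\sigma_k\le L$,

$$D_{k+1}\le D_k-(p_k^TH_ku_k)^2/\gamma_k+\delta_k.$$

Summation gives the second bound. At an RH step $p_k^TH_ku_k=-F_k$, which gives the third. ∎

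### 3.1. Arbitrary rules

**Lemma 3.2.** *Let $\tau<1$. If $l$ of the first $K(\epsilon)$ steps are RH steps, then at most $C(l\log\kappa+\log(1/\epsilon))$ are lingering steps.*

*Proof.* Let $\beta_i\in[1/\kappa,\kappa]$ be the eigenvalues of the pencil $(H_k,A)$ restricted to $\mathcal U_k$, and put

$$\Psi_k=\sum_i\log\frac{(1+\beta_i)^2}{4\beta_i}\ge0.$$

Apply Lemma 2.3 with $\zeta=1$. By (2.5), a BFGS step changes $\Psi$ by $\log q$, where $q=4(1-\chi)^2\alpha^*$. The inequality $\delta\le E/(1-\chi)$ gives $q\le4\chi(1-\chi)\le1$. Enlarging $\mathcal U_k$ by one dimension increases $\Psi$ by at most $2\log\kappa$, by interlacing. Hence $\sum\log(1/q_k)\le2l\log\kappa$.

At a lingering step, (2.4) and $\alpha^*/\chi\ge q/(1-\chi)$ give

$$\frac{E_+}{E}\le\frac{1-q(1+\omega)/2}{1-\chi}\le\frac{2-q(1+\omega)}{1-\sqrt{1-q}}.$$

The right-hand side is at most $4/q$, and it tends to $1-\omega$ as $q\to1$. Therefore $E_+/E\le e^{-\omega/2}q^{-C}$ for some $C=C(\omega)$.

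At a lingering step we also have $F_k\ge E_k\ge\gamma^l/(1+\kappa)\ge\tau F_k/(2\kappa^2)$. So if steps $i,\dots,j$ all linger,

$$\frac\omega2(j-i)\le\log\frac{F_i}{F_j}+\log\frac{2\kappa^2}\tau+C\sum_{k=i}^{j}\log\frac1{q_k}.$$

There are at most $l$ maximal runs of lingering steps, and summing over them proves the lemma. ∎

**Theorem 3.3.** *For any $\sigma_k\in[\lambda,L]$, we have $K(\epsilon)\le C\kappa\log(1/\epsilon)$ if $\tau=1$, and $K(\epsilon)\le C\kappa\log\kappa\,\log(1/\epsilon)$ if $\tau<1$.*

*Proof.* Lemma 2.1(c) gives $\gamma_k\le\kappa\delta_k$. By Lemma 3.1 and the Cauchy–Schwarz inequality, a stage contains at most $(\sum\gamma_k\sum\gamma_k^{-1})^{1/2}\le3\kappa/\omega$ RH steps. If $\tau<1$, apply Lemma 3.2. ∎

### 3.2. Rule R3 without lingering

**Theorem 3.4.** *With rule R3 and $\tau=1$,*

$$K(\epsilon)\le C\sqrt\kappa\,(\log\kappa)^{3/2}\log(1/\epsilon).$$

*Proof.* Put $K=K(\epsilon)$. Since $\sigma_0$ is immaterial, we may assume that $\sigma_0=\sigma_K$.

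By Corollary 2.2, the run is an ordinary BFGS run in dimension $K$ with initial matrix $\Sigma=\operatorname{diag}(\sigma_0,\dots,\sigma_{K-1})$. Indeed, if $K\le n$ we restrict to the first $K$ coordinates. If $K>n$ we append decoupled coordinates with curvature $\lambda$ and zero gradient. Apply Lemma 2.3 in this space with

$$\zeta=\frac1{10\log_2(4\kappa)}.$$

We bound $\sum\chi_k$ from both sides.

From (2.4), $E_{k+1}\ge E_k+\chi_k^2\gamma_k-\delta_k/\zeta$. Also $0\le E_k\le F_k/\zeta$. Hence $\sum\chi_k^2\gamma_k\le2\Phi/(\omega\zeta)$ over a stage. Lemma 3.1 and the Cauchy–Schwarz inequality then give

$$\sum_{k<K}\chi_k\le\frac4\omega\sqrt{\frac\kappa\zeta}\;\lceil\log_2(1/\epsilon)\rceil. \tag{3.1}$$

For the lower bound, let $Y=\sum_{k<K}y_ky_k^T/y_k^Ts_k$, with the $y_k$ restricted to the same space. The matrix $W=\Sigma+Y+\zeta A$ dominates both $M_0$ and $M_K$. Summing (2.6) gives

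$$
\sum_{k<K}\chi_k+\zeta K\ \ge\ \operatorname{tr}(\zeta AM_K^{-1})+\operatorname{tr}(\Sigma M_0^{-1})
\ \ge\ K-\operatorname{tr}(YW^{-1})\ \ge\ \operatorname{tr}\big(\Sigma(\Sigma+Y)^{-1}\big).
$$

The last trace is at least $\sum1/(1+\beta_i)$, where $\beta_i\ge1/\kappa$ are the eigenvalues of $\Sigma^{-1}(Y+\lambda I)$.

We now use rule R3. We have $Y=VV^T$, where $V$ is square and its columns have squared norms at most $\sigma_1,\dots,\sigma_K$. Hadamard's inequality gives

$$\det(Y+\lambda I)=\det(V^TV+\lambda I)\le\prod_{k=1}^K(\sigma_k+\lambda)\le2^K\det\Sigma .$$

Thus $\prod\beta_i\le2^K$. If $j$ of the $\beta_i$ are at most $4$, then $\kappa^{-j}4^{K-j}\le2^K$, so $j\ge K/\log_2(4\kappa)$. It follows that $\sum\chi_k+\zeta K\ge j/5\ge2\zeta K$. Comparison with (3.1) completes the proof. ∎

### 3.3. Rule R3 with lingering

**Theorem 3.5.** *With rule R3 and $\tau<1$, the dimension of the manifold at iteration $K(\epsilon)$ is at most $C\sqrt\kappa\log(1/\epsilon)$, and*

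$$K(\epsilon)\le C\sqrt\kappa\,\log\kappa\,\log(1/\epsilon).$$

*Proof.* Let $l$ be the number of RH steps, which is the dimension in question. By Lemma 3.2 it suffices to bound $l$.

First we show that few lingering steps are short. Let $\Omega_k=\sum\log_+(1/\beta_i)$ for the pencil $(H_k,A)$ restricted to $\mathcal U_k$. By Lemma 2.3, a lingering step decreases $\Omega_k$ by at least $\log_+(1/\alpha_k^*)$.

After an RH step, the eigenvalues on $\mathcal U_{k+1}$ consist of $1$ and those of $(H_k^\circ,A^\circ)$ on $\mathcal U_k$, where $A^\circ=A-Ap_kp_k^TA/p_k^TAp_k$. On $\mathcal U_k$ we have

$$A^\circ\preceq A,\qquad H_k^\circ\preceq H_k,\qquad \det H_k^\circ/\det H_k=1-\gamma^l/\gamma^r\ge1-\tau.$$

So an RH step increases $\Omega_k$ by at most $\log(1/(1-\tau))$. It follows that at most $l/2$ lingering steps have $\alpha^*_k<(1-\tau)^2$.

Call $k<K(\epsilon)$ *regular* if step $k-1$ is an RH step, and step $k$ either is an RH step or has $\alpha_k^*\ge(1-\tau)^2$. At least $l/2-1$ indices are regular. For a regular $k$, (2.3) and rule R3 give $h_k^2\le\sigma_k\delta_{k-1}$. If step $k$ is an RH step, then $(1-\tau)\gamma_k\le h_k^2/\sigma_k\le\delta_{k-1}$. In either case,

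$$\gamma_k\le\frac{\delta_{k-1}+\delta_k}{(1-\tau)^2},\qquad
F_k\le|p_k^TH_ku_k|+\sqrt{L\delta_{k-1}}\;|e_{l_k+1}^Tu_k|,$$

where the second inequality uses Lemma 2.1(b), and its last term is absent if $l_k=n$.

Sum the second inequality over the regular $k$ in a stage, omitting the first iteration of the stage. These $k$ have distinct values of $l_k$, and coordinate $l_k+1$ of $x_k$ has not yet moved. Hence $\sum(e_{l_k+1}^Tu_k)^2\le\Phi/\lambda$. Lemma 3.1 and the Cauchy–Schwarz inequality now give

$$\sum F_k\le\frac{3\sqrt\kappa\,\Phi}{\omega(1-\tau)}.$$

Since $F_k>\Phi/2$, each stage contains $O(\sqrt\kappa)$ regular indices. ∎

## 4. BFGS with a constant relative step

By Corollary 2.2 and a diagonal change of variables, a run without lingering is an ordinary BFGS run with $H_0=I$ and $g_0=e_1$, applied to a positive definite tridiagonal matrix $J$. Let $t_i$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $J$. Let $\nu$ be the probability measure with mass $\nu_i=(e_1^Tv_i)^2$ at $t_i$.

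Fix $\theta\in(0,2)$ with $\theta\ne1$. Put $b=|1-\theta|$ and

$$\varphi(t)=t+\frac{b^2t}{t-1}=(t-1)+\frac{b^2}{t-1}+1+b^2.$$

This Joukowski map sends the exterior of the disc $\mathcal D=\{|t-1|\le b\}$ conformally onto the complement of $\mathcal I=[(1-b)^2,(1+b)^2]$. It preserves the upper half-plane and fixes $0$. Let $t(z)$ be its inverse, extended to $\mathcal I$ from above.

The function $\mathcal M(z)=\sum\nu_it_i/(t_i-t(z))$ maps the upper half-plane into itself and vanishes at infinity. By Stieltjes inversion,

$$\mathcal M(z)=\int\frac{x\,d\tilde\nu(x)}{x-z},$$

where the measure $\tilde\nu$ consists of

$$
\text{a mass }\ \frac{\nu_it_i\varphi'(t_i)}{\varphi(t_i)}\ \text{ at }\varphi(t_i)\ \text{ for each } t_i\notin\mathcal D,
\qquad
\text{the density }\ \frac{\operatorname{Im}t(x)}{\pi x}\sum_i\frac{\nu_it_i}{|t_i-t(x)|^2}\ \text{ on }\mathcal I .
\tag{4.1}
$$

Since $\mathcal M(0)=1$, this is a probability measure. If $\|J\|\le\Lambda$, its support lies in $(0,\Lambda+4]$, and even in $(0,\Lambda+2]$ when $\Lambda\ge2$. Expansion at infinity shows that the moments of $\tilde\nu$ up to a given order depend only on those of $\nu$ up to that order.

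The *model problem* is the quadratic on $L^2(\tilde\nu)$ whose Hessian is multiplication by $x$ and whose initial gradient is $1$. Apply conjugate gradients to it, and call the gradients $P_k$ and the directions $q_k$. These are polynomials of degree $k$, orthogonal for $d\tilde\nu$ and $x\,d\tilde\nu$ respectively. Both have leading coefficient $\pm\prod_{j<k}\alpha_j^*$, and [6]

$$
\int P_k^2\,d\tilde\nu=\gamma_k,\qquad \int xq_k^2\,d\tilde\nu=\frac{\gamma_k}{\alpha_k^*},\qquad \int q_k^2\,d\tilde\nu=\gamma_k^2\sum_{j\le k}\frac1{\gamma_j}.
\tag{4.2}
$$

Here $\gamma_k$ and $\alpha_k^*$ refer to the model problem. The next theorem shows that no separate notation is needed.

**Theorem 4.1.** *Apply BFGS to $J$ with $\theta_k=\theta$ for all $k$. Then $\gamma_k$ and $\alpha_k^*$ equal the corresponding quantities for conjugate gradients on the model problem, and*

$$F_k=(1-b^2)\min\Big\{\int P(x)^2\,\frac{d\tilde\nu(x)}{x}:\ \deg P\le k,\ P(0)=1\Big\}. \tag{4.3}$$

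*Moreover, with the integral taken over a large circle,*

$$v_i^Tp_k=\frac{v_i^Te_1}{2\pi\mathrm i}\oint q_k(\varphi(t))\,\frac{t-2+\theta}{t-1}\,\frac{dt}{t-t_i}. \tag{4.4}$$

*Proof.* Conjugate gradients coincides with BFGS with $\theta=1$ and initial matrix $I$ [9]. So (2.4) applies to both runs, and we mark model quantities by a tilde. Define $\tilde\zeta$ by

$$\frac1{\tilde\zeta}=\frac1\zeta-\frac{b^2}{1+\zeta}.$$

Then $z=-1/\tilde\zeta$ and $t=-1/\zeta$ satisfy $z=\varphi(t)$, and

$$E_0(\zeta)=\sum\frac{\nu_i}{1+\zeta t_i}=1-\mathcal M(z)=\int\frac{d\tilde\nu(x)}{1+\tilde\zeta x}=\tilde E_0(\tilde\zeta).$$

Suppose that $E_k(\zeta)=\tilde E_k(\tilde\zeta)$. We have $E_k(\zeta)=\gamma_k-\zeta\gamma_k/\alpha_k^*+O(\zeta^2)$ and $\tilde\zeta=\zeta+O(\zeta^2)$. So the two runs have the same $\gamma_k$, $\alpha_k^*$, $\delta_k$ and $\chi_k$. Their recursions for $E$ in (2.4) then coincide, which completes the induction.

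Letting $\zeta\to\infty$ in $\zeta E_0(\zeta)=\zeta\tilde E_0(\tilde\zeta)$ gives $F_0=(1-b^2)\tilde F_0$. By (2.2), $F_k=(1-b^2)\tilde F_k$ for all $k$. Optimality of conjugate gradients gives (4.3).

For (4.4), put

$$\hat r_k=\frac{r_k/\tilde\zeta}{1/\zeta-(1-\theta)/(1+\zeta)}.$$

By (2.4), $\hat r_{k+1}=\hat r_k/(1-\chi_k)+\alpha_k^*p_k/\tilde\zeta$, and $\hat r_k=-p_k$ at $\zeta=0$. The model vectors $\tilde r_k$ obey the same recursion.

Let $\mathcal F$ be the linear map from polynomials to $\mathbb R^n$ that sends $\tilde r_0=\sum(-x)^j\tilde\zeta^j$ to $\hat r_0$, coefficient by coefficient. By induction $\mathcal F\tilde r_k=\hat r_k$, and so $\mathcal Fq_k=p_k$. The definition of $\mathcal F$ can be rewritten as

$$v_i^T\mathcal F\Big[\frac1{z-x}\Big]=\frac{(v_i^Te_1)(t-1)}{(t-\theta)(t-t_i)}.$$

Cauchy's formula for $q_k$, together with $\varphi'(t)=(t-\theta)(t-2+\theta)/(t-1)^2$, gives (4.4). ∎

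Formula (4.4) is a weighted Faber transform. The main point is (4.3): a constant error in the step length adds the interval $\mathcal I$ to the spectrum.

## 5. Lower bounds

In this section $\theta\ne1$ is fixed, and the constants may depend on it. Any given Wolfe or strong Wolfe conditions are satisfied when $\theta$ is close enough to $1$. We write $\mathrm{poly}$ for a factor bounded by $m^C$, where $m$ is a large integer.

### 5.1. A family of hard problems

Let $T\ge1$ and $m<n\le m^3$. Let $a_1,\dots,a_n\in[m^{-3},1]$ satisfy $a_j=1/T$ for $j\le m$, and let $a_{m+1},\dots,a_n$ change value at most once. Define the tridiagonal matrices $B$ and $J$ by

$$
w^TBw=\sum_{j=1}^n(w_j-w_{j+1})^2+2\sum_{j>m}a_jw_j^2\quad(w_{n+1}=0),\qquad J_{ij}=\frac{B_{ij}}{\sqrt{a_ia_j}}.
\tag{5.1}
$$

Put $N=m/\sqrt T$ and $\psi=B^{-1}e_1$. The vector $\psi$ is positive and decreasing. We have $\psi_1=\psi_m+m-1$, $(B^{-1})_{mm}=\psi_m$ and $F_0=a_1\psi_1$. Also $\psi_m\ge1$, as one sees by testing $B$ on the indicator vector of $\{1,\dots,m\}$.

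We use one elementary fact twice. If $w_{j+1}-2w_j+w_{j-1}=aw_j$ and $w_j\ge w_{j-1}\ge0$, then

$$w_{j+1}+\frac{w_{j+1}-w_j}{\sqrt a}\le(1+\sqrt a+a)\Big(w_j+\frac{w_j-w_{j-1}}{\sqrt a}\Big). \tag{5.2}$$

**Lemma 5.1.** *There are constants $c_0\in(0,1]$ and $c>0$ with the following property. If $m$ is large, $N\ge m^{1/5}$ and $\sum_{j>m}\sqrt{a_j}\le c_0N$, then the run of Theorem 4.1 satisfies $F_{n-1}\ge c\,a_1\psi_m$.*

*Proof.* Let $P$ attain the minimum in (4.3) for $k=n-1$, and put $F=F_{n-1}$. Let $\rho(t)=(J-tI)^{-1}e_1$ and $\Gamma=\psi_n/\psi_m$. Applying (5.2) backward from index $n$ gives

$$\Gamma\ge\frac{\exp(-4\sum_{j>m}\sqrt{a_j})}{\mathrm{poly}}\ge e^{-5c_0N}.$$

Choose a circle $\mathcal C$ with center $1$ and radius between $b(1+\frac1{2n})$ and $b(1+\frac1n)$, at distance at least $1/\mathrm{poly}$ from every $t_i$. Put $t_*=(1-b)/2$ and

$$R(t)=1-\frac{b^2}{12}\,\frac{t(t+1)}{(t-1)^2}.$$

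For real $t\ge0$ outside $\mathcal D$ we have $0\le R(t)\le\exp(-b^2\min\{t,1\}/12)$. On $\mathcal C$ we have $|R|\le3/2$. By continuity there is a $c_1>0$ such that $|R|\le1-c_1$ at the points of $\mathcal C$ with $|\operatorname{Im}t|\le c_1$.

Since $\rho_n(t)=O(t^{-n})$ at infinity, the residue theorem gives, for every integer $d\ge0$,

$$
\rho_n(0)=\sum_{t_i\text{ outside }\mathcal C}P(\varphi(t_i))\,\frac{(e_1^Tv_i)(e_n^Tv_i)R(t_i)^d}{t_i}
-\frac1{2\pi\mathrm i}\oint_{\mathcal C}P(\varphi(t))\,\rho_n(t)R(t)^d\,\frac{dt}t .
\tag{5.3}
$$

The left-hand side is $\sqrt{a_1a_n}\,\Gamma\psi_m$. We estimate the right-hand side in three parts.

*The integral.* By (4.1), the density of $d\tilde\nu/x$ on $\mathcal I$ is at least $1/\mathrm{poly}$ times the semicircle density. Expanding $P$ in Chebyshev polynomials of the second kind therefore gives $|P(\varphi(t))|\le\mathrm{poly}\cdot\sqrt F$ on $\mathcal C$. Also $|\rho_n|\le\mathrm{poly}$ on $\mathcal C$.

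We claim that $|\rho_n(t)|\le\mathrm{poly}\cdot e^{-c_2N}$ for $t\in\mathcal C$ with $|\operatorname{Im}t|\ge c_1$. The argument is that of Demko, Moss, and Smith [3]. The leading $m\times m$ block $J_m$ has its spectrum in $[0,4T]$. Let $Q$ be the Chebyshev polynomial of degree $\lfloor m/3\rfloor$ for this interval. Writing $t=4T\sin^2(\vartheta/2)$, we have $|\operatorname{Im}\vartheta|\gtrsim T^{-1/2}$, and hence $|Q(t)|\gtrsim e^{c_2N}$ for some $c_2>0$.

The function $(1-Q(s)/Q(t))/(s-t)$ is a polynomial in $s$ of degree less than $m/3$. So, for $j=\lfloor m/2\rfloor$, the entries $(j,1)$ and $(j,m)$ of $(J_m-tI)^{-1}$ are at most $1/(c_1|Q(t)|)$. The first $m$ equations for $\rho$ then give $|\rho_j|\le\mathrm{poly}\cdot e^{-c_2N}$. The equations beyond index $j$ give $|\rho_n|\le T|\rho_j|/c_1$, which proves the claim.

Take $d=\lfloor c_2N\rfloor$. The integral in (5.3) is then at most $\mathrm{poly}\cdot e^{-c_3N}\sqrt F$, where $c_3>0$ does not depend on $c_0$.

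*Terms with $t_i>t_*$.* By (4.1), the mass of $d\tilde\nu/x$ at $\varphi(t_i)$ is at least $\nu_i/\mathrm{poly}$. By the Cauchy–Schwarz inequality and the bound on $R$, these terms also total at most $\mathrm{poly}\cdot e^{-c_3N}\sqrt F$, after decreasing $c_3$ if necessary.

*Terms with $t_i\le t_*$.* Here the mass is at least $c\nu_i/t_i$. Put $w_j^{(i)}=e_j^Tv_i/\sqrt{a_j}$. For $j>m$, the second difference of $w^{(i)}$ equals $(2-t_i)a_jw_j^{(i)}$, and that of $\psi$ equals $2a_j\psi_j$. By concavity, the second difference of $\psi^{1-t_i/2}$ is at most $(2-t_i)a_j\psi_j^{1-t_i/2}$. The discrete maximum principle gives

$$|w_n^{(i)}|\le|w_m^{(i)}|\,\Gamma^{1-t_i/2}\le|w_m^{(i)}|\,\Gamma\,e^{5c_0Nt_i/2}.$$

If $c_0$ is small, the last factor is absorbed by $R(t_i)^d$. Since $\sum_i(w_m^{(i)})^2/t_i=(B^{-1})_{mm}=\psi_m$, these terms total at most $C\sqrt F\,\Gamma\sqrt{a_n\psi_m}$.

If also $5c_0<c_3$, the first two contributions are smaller than the third bound for large $m$. Hence $\sqrt{a_1a_n}\,\Gamma\psi_m\lesssim\sqrt F\,\Gamma\sqrt{a_n\psi_m}$, as required. ∎

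### 5.2. Lowering $\sigma$ once

**Theorem 5.2.** *Let $\theta_k=\theta\ne1$ for all $k$, and let $\tau\in(3/4,1]$. There is a $c>0$ such that, for every large $\kappa$, some quadratic and some sequence $\sigma_k\in[\lambda,L]$ that changes value only once give*

$$K(c)\ge c\kappa\quad\text{if }\tau=1,\qquad\qquad K(c)\ge c\kappa^{3/4}\quad\text{if }\tau<1.$$

*Proof.* In (5.1) take $a_j=m^{-2}$ for $j>m$ and $n=m+\lfloor c_0Nm\rfloor$. Take $T=1$ if $\tau=1$, and $T=C_1m$ with $C_1$ large if $\tau<1$. In both cases $n\ge2m$ for large $m$. Let $A=B$, $g_0=e_1$ and $\sigma_{j-1}=a_j$.

Clearly $B\preceq6I$. For $j\le m<i\le2m$ we have $w_j^2\le2w_i^2+4m\sum_k(w_k-w_{k+1})^2$. Averaging over $i$ and summing over $j$ shows that $B\succeq I/(4m^2)$. So we may take $\kappa=24m^2$.

Testing $B$ on the vector that equals $1$ up to index $m$ and decreases linearly to zero at index $2m$ gives $\psi_m\ge m/3$. Hence $\psi_1\le4\psi_m$. If no step lingers, Corollary 2.2 and Lemma 5.1 give $F_{n-1}\ge cF_0$. Since $n$ has order $m^2$ in the first case and $m^{3/2}$ in the second, it remains only to check that no step lingers when $\tau<1$.

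Consider the run without lingering, and put $X_k=\gamma^r/(\gamma^r-\gamma^l)$ at iteration $k$. We need $X_k\le1/(1-\tau)$, where $1/(1-\tau)>4$. In the coordinates of $J$, Lemma 2.1(b) gives

$$X_k=\gamma_k/h_k^2,\qquad |h_k|=\prod_{j<k}\alpha_j^*\ \prod_{j\le k}|J_{j,j+1}|. \tag{5.4}$$

By (4.2), $X_k\prod_{j\le k}J_{j,j+1}^2$ is the minimum of $\int P^2d\tilde\nu$ over monic polynomials of degree $k$.

For $k<m$ this minimum depends only on $J_m$, whose model spectrum lies in $[0,4T+4]$. The monic Chebyshev polynomial gives $X_k\le4(1+1/T)^{2k}$.

The same bound would hold for $k=m$ if $\sigma_m$ were still $1/T$. In the original coordinates $X_m=1+\sigma_m\gamma^l/h_m^2$, and $\gamma^l$ and $h_m$ do not depend on $\sigma_m$ or $A_{m+1,m+1}$. Therefore $X_m\le1+CT/m^2$.

For $k>m$, multiply the optimal polynomial of degree $m$ by the monic Chebyshev polynomial of degree $k-m$ for $[0,4m^2+4]$. This gives $X_k\le4(1+m^{-2})^{2n}X_m$.

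All three bounds are below $1/(1-\tau)$ when $C_1$ and then $m$ are large. ∎

### 5.3. Rule R2

The sequence in Theorem 5.2 was prescribed. We now make rule R2 produce a similar drop by itself. This requires control of the Rayleigh quotients of the steps.

In (5.1) take $T=C_2m^{3/2}$, with $C_2$ large, so that $N$ has order $m^{1/4}$. Put $m'=m+\lceil N\rceil$ and

$$
a_j=a_*:=\frac{c_0^2}{16}\ \ (m<j\le m'),\qquad a_j=\frac{\log m}{TN}\ \ (j>m'),\qquad
n=m'+\Big\lfloor\frac{c_0N}2\sqrt{\frac{TN}{\log m}}\Big\rfloor .
$$

Lemma 5.1 applies, and $n$ has order $m^{9/8}/\sqrt{\log m}$. Let $p_k$ be the directions of the run of Theorem 4.1 on this $J$.

The measure $\nu$ has the same moments up to order $2m-1$ as

$$d\nu_\infty(t)=\frac1{2\pi T}\sqrt{\frac{4T-t}{t}}\;dt\quad\text{on }[0,4T],$$

which belongs to the infinite continuation of $J_m$.

**Lemma 5.3.** *If $C_2$ and $m$ are large, then $p_k^TJp_k\ge2\|p_k\|^2$ for all $k<m$.*

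*Proof.* Scale $p_k$ so that its entry $k+1$ equals $1$, and call the result $w$. Then $w^TJw=T(1+\Delta)$, where $\Delta=\sum_{j\le k}(w_j-w_{j+1})^2$, and $\|w\|^2\le2m+2m^2\Delta$. It suffices to show that $\Delta\lesssim m/T$, with a constant independent of $C_2$.

By (4.2) and (5.4), $T^{2k+1}(1+\Delta)$ is the minimum of $\int xq^2d\tilde\nu$ over monic $q$ of degree $k$. This minimum involves only moments up to order $2m-1$, so we may replace $\nu$ by $\nu_\infty$. Then

$$\mathcal M=\frac{2T-t+\sqrt{t(t-4T)}}{2T},\qquad t=t(z).$$

Hence $x\,d\tilde\nu$ has a density, which is at most $\sqrt{|t|\,|4T-t|}/(2\pi T)$ with $t=t(x)$. For $x>4$ we have $0\le x-t\le2$, and for $x\le4$ we have $|t|\lesssim x$. So the density is at most $\sqrt{x(4T+4-x)}/(2\pi T)$ for $x>4$, and at most a constant times this for $x\le4$.

Let $q$ be the monic Chebyshev polynomial of the second kind for $[0,4T+4]$. In the angular variable, the part $x\le4$ has length $O(T^{-1/2})$. Therefore

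$$1+\Delta\le(1+1/T)^{2k+2}(1+CT^{-1/2}).$$

Since $\sqrt T\le m\le T$, this gives $\Delta\lesssim m/T$. ∎

**Lemma 5.4.** *For some $k$ with $m\le k<m'$, we have $p_k^TJp_k\lesssim N^{-1}(\log m)\|p_k\|^2$.*

*Proof.* We first find such a step in the model problem, and then transfer it. By Lemmas 2.1(c) and 5.1, $1/\mathrm{poly}\le\gamma_k\le\mathrm{poly}$ for $k<n$.

Restrict the first $m'$ iterations to the leading block $J_{m'}$. By (2.5) and the monotonicity of $\sum\log_+\beta_i$ in Lemma 2.3,

$$\prod_{k<m'}\frac1{\alpha_k^*}=\det H_{m'}\le\det(I+J_{m'})\le\det(I+J_m)\prod_{m<j\le m'}(1+J_{jj})\le T^me^{CN}.$$

The last step uses (5.2) with $a=1/T$, applied to the leading minors of $(I+J_m)/T$. On the other hand, (5.4) and $h_m^2\le\gamma_m$ give $\prod_{k<m}\alpha_k^*\le\mathrm{poly}\cdot T^{-m}$. So the geometric mean of $\alpha_k^*$ over $m\le k<m'$ is at least $c$.

Let $S_k=\sum_{j\le k}1/\gamma_j$. Since $1/(\gamma_kS_k)\le\log(S_k/S_{k-1})$, the sum of $1/(\gamma_kS_k)$ over the same range is $O(\log m)$. So the geometric mean of $\gamma_kS_k$ is at least $cN/\log m$. By (4.2), some $k$ in the range satisfies

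$$\int q_k^2\,d\tilde\nu\gtrsim\frac N{\log m}\,\mathcal E,\qquad\text{where }\ \mathcal E=\int xq_k^2\,d\tilde\nu=p_k^TJp_k. \tag{5.5}$$

It remains to prove that $\int q_k^2d\tilde\nu\lesssim\|p_k\|^2+\mathcal E$.

The measures $\nu$ and $\nu_\infty$ share their $m$-point Gauss rule, whose weights are at most $2/m$. By the Chebyshev–Markov–Stieltjes inequalities [14, Theorem 3.41.1], their distribution functions differ by at most $4/m$. Hence

$$\nu([0,t_*])\lesssim T^{-1/2}\lesssim\nu([3,4]).$$

Put $G(t)=q_k(\varphi(t))(t-2+\theta)/(t-1)$. For $t_i\in[0,t_*]\cup[3,4]$, shrink the contour in (4.4) onto $\partial\mathcal D$. Use the identity

$$\frac1{t-t_i}=\frac1{\theta-t_i}+\frac{\theta-t}{(t-t_i)(\theta-t_i)},$$

and the fact that $|t-\theta|\,|t-2+\theta|=2b|\operatorname{Im}t|$ on $\partial\mathcal D$. The result is

$$\frac{v_i^Tp_k}{v_i^Te_1}=G(t_i)+\frac\ell{\theta-t_i}+O(\ell'),\qquad
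\ell'=\oint_{\partial\mathcal D}|q_k(\varphi(t))|\,|\operatorname{Im}t|\,|dt|, \tag{5.6}$$

where $\ell$ does not depend on $i$.

The density in (4.1), with $dx=(2/b)|\operatorname{Im}t|\,|dt|$, gives $\nu([3,4])\,\ell'^2\lesssim\mathcal E$. Next, sum the squares in (5.6) with weights $\nu_i$ over $t_i\in[3,4]$. Both $\sum(v_i^Tp_k)^2$ and $\sum\nu_iG(t_i)^2$ are $O(\mathcal E)$ on this range, so $\nu([3,4])\,|\ell|^2\lesssim\mathcal E$.

Summing in the same way over $t_i\le t_*$ now gives

$$\sum_{t_i\le t_*}\nu_i\,q_k(\varphi(t_i))^2\lesssim\|p_k\|^2+\mathcal E.$$

By (4.1), this bounds the part of $\int q_k^2d\tilde\nu$ with $x\le\varphi(t_*)$. The remaining part is at most $\mathcal E/\varphi(t_*)$. Together with (5.5), this proves the lemma. ∎

**Theorem 5.5.** *Let $\tau=1$, let $\sigma_k$ be given by rule R2, and let $\theta_0=1$ and $\theta_k=\theta\ne1$ for $k\ge1$. For every large $\kappa$ there is a quadratic with eigenvalues in $[\lambda,L]$ on which*

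$$K(1/\kappa)\ge c\,\kappa^{9/16}/\sqrt{\log\kappa}.$$

*Proof.* Starting from $\sigma_1=1$, define

$$
\sigma_{k+2}=\min\Big\{\sigma_{k+1},\ \frac{p_k^TJp_k}{(e_1^Tp_k)^2+\sum_{j\le k+1}(e_j^Tp_k)^2/\sigma_j}\Big\}. \tag{5.7}
$$

On vectors $z=(z_0,\dots,z_n)$ define $A$ by

$$z^TAz=(z_0-z_1)^2+\xi^TJ\xi,\qquad \xi_j=\sigma_j^{1/2}z_j\quad(1\le j\le n),$$

and let the initial gradient be $e_0$.

The exact first step has Rayleigh quotient $1$ and leaves the gradient $e_1$. The matrix of Corollary 2.2 then has the quadratic form $(z_0-z_1)^2+\|\xi\|^2$. So every later step has $z_0=z_1$, and iteration $k+1$ reproduces iteration $k$ of the run on $J$. The fraction in (5.7) is the Rayleigh quotient of that step. By induction, the $\sigma_k$ are exactly the values produced by R2.

By Lemma 5.3, $\sigma_j=1$ for $j\le m$. By Lemma 5.4, $\sigma_j\lesssim(\log m)/N$ for $j>m'$. Hence $\sigma_j/a_j\lesssim T$ for every $j$, and $A\preceq CT\,I$.

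For a lower bound on $A$, write $w_j=\xi_j/\sqrt{a_j}$. For $j\le m$ we have $w_j^2\le2m\sum_i(w_i-w_{i+1})^2+2w_{m+1}^2$. For large $m$, summing gives

$$\xi^TJ\xi\ge\frac1{2N^2}\sum_{j\le m}\xi_j^2+\sum_{j>m}\xi_j^2 .$$

Induction in (5.7) now shows that $\sigma_j\ge1/(4N^2)$ for all $j$. It follows that $A\succeq cN^{-2}I$. So we may take $\kappa$ of order $TN^2=m^2$.

The initial error is $1+a_1\psi_1$. By Lemma 5.1, the error after $n$ iterations is at least $c\,a_1\psi_m$. Their ratio is at least $c/(T+m)$, which exceeds $1/\kappa$ for large $m$. Since $n$ has order $m^{9/8}/\sqrt{\log m}$, the theorem follows. ∎

## 6. Conclusions

Exact line searches hide a real difference between reinitialization rules. Under the Wolfe conditions, rule R3 keeps the conjugate-gradient order on every strictly convex quadratic, up to logarithmic factors. This holds for every lingering threshold and every initial $\sigma_0$. Without lingering, rule R2 does not keep that order. A prescribed sequence that decreases only once can be as slow as steepest descent, and it still loses a power of $\kappa$ under Siegel's lingering test. The upper bounds support the preference for R3 in [5], although our worst cases need not be typical of test problems.

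Several questions remain. We do not claim that the exponents $9/16$ and $3/4$ are sharp. Theorem 5.5 excludes lingering, so it does not determine the complexity of Siegel's own method. The logarithmic factors in Theorems 3.4 and 3.5 may be removable. Finally, the proofs use the identity $y_k=As_k$ throughout, and we have not extended them to nonquadratic functions or to finite precision.
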